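# SPARSE LINEAR PREDICTION WHEN THE FEATURES ARE CHOSEN BEFORE THE LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed convex Lipschitz loss, $O(1/\epsilon^2)$ features suffice to come within $\epsilon$ of the best linear predictor in the unit $\ell_1$ ball. We ask how many are needed if the features are chosen first and only the weights may be fitted to the loss. For binary labels the answer is $\exp(\epsilon^{-1/2+o(1)})$. The lower bound allows arbitrary real weights and extends to every linear dimension reduction. It holds for losses that are all within $\epsilon^{1-o(1)}$ of a smoothed hinge loss, each of which has a Bayes optimal predictor consisting of a single feature. When the weights must keep the norm bound, we determine the trade-off up to a constant in the exponent, including the effect of a multiplicative error.

## 1. Introduction

A common reason for wanting a sparse predictor is that features are expensive, as when each one is a medical test. A panel of tests is chosen once and used for a long time. The weights placed on the results are cheap to change, and they will be refitted whenever the costs of the different errors change. One would therefore like a small set of features that remains adequate whichever loss function is eventually used.

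For a single loss the trade-off is understood. Shalev-Shwartz, Srebro and Zhang [17] showed that $O(1/\epsilon^2)$ features suffice to match any predictor of bounded $\ell_1$ norm up to excess risk $\epsilon$, and that this order cannot be improved. Their theorems cover every convex Lipschitz loss, but the selected features depend on the loss. In this paper we exchange the two quantifiers.

Fix a distribution over pairs $(\mathbf x,y)\in[-1,1]^d\times\{\pm1\}$. Let $\mathcal L$ be the set of losses $L:\mathbb R\times\{\pm1\}\to[0,\infty)$ that are convex and 1-Lipschitz in the first argument. For $L\in\mathcal L$ put
$$R_L(\mathbf w)=\mathbb E[L(\langle\mathbf w,\mathbf x\rangle,y)],\qquad R_L^\star=\min_{\|\mathbf w\|_1\le1}R_L(\mathbf w).$$
We call $F\subseteq[d]$ an *$\epsilon$-universal support* if
$$\forall L\in\mathcal L\ \ \exists\,\mathbf w\in\mathbb R^d:\qquad \operatorname{supp}(\mathbf w)\subseteq F,\qquad R_L(\mathbf w)\le R_L^\star+\epsilon. \tag{1.1}$$
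The set $F$ may depend on the distribution. As in the lower bounds of [17], the size of the weights in (1.1) is unrestricted. The normalization loses no generality: for $\rho$-Lipschitz losses and a ball of radius $B$, replace $\epsilon$ by $\epsilon/(\rho B)$.

How large must a universal support be? There are good reasons to expect a polynomial in $1/\epsilon$. Polynomially many features suffice if they may be combined nonlinearly [7], and the losses themselves lie close to a linear space of polynomial dimension [8]. We show that the answer is exponential, and we identify the exponent.

### 1.1. Additional notation and definitions

We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The standard basis vectors are $\mathbf e^s$, and $\operatorname{dist}$ is the fraction of coordinates in which two words differ. A convex loss is $\beta$-smooth if its derivative in the first argument is $\beta$-Lipschitz. Our *smoothed hinge* is
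$$\varphi(a)=\begin{cases}\frac18-\frac a2,& a\le0,\\[2pt] \frac12\left(\frac12-a\right)^2,&0\le a\le\frac12,\\[2pt] 0,&a\ge\frac12.\end{cases}$$

**DEFINITION 1.1.** *For $\alpha\ge0$ and $\epsilon>0$, let $K(\alpha,\epsilon)$ be the least $k$ with the following property. Every distribution, in every dimension, admits a set $F$ of at most $k$ features such that each $L\in\mathcal L$ has a predictor $\mathbf w$ supported on $F$ with*
$$R_L(\mathbf w)\le(1+\alpha)R_L^\star+\epsilon .$$
*Define $K_1(\alpha,\epsilon)$ in the same way, with the extra requirement $\|\mathbf w\|_1\le1$.*

Thus $K\le K_1$, and $K(0,\epsilon)$ is the worst-case size of the smallest $\epsilon$-universal support.

We use one result of [17], their Theorem 2.1, which rests on Maurey's sampling argument [16]. For each $L\in\mathcal L$, some $\mathbf w$ with $\|\mathbf w\|_1\le1$ and at most $\lceil2/\epsilon^2\rceil$ non-zero entries satisfies $R_L(\mathbf w)\le R_L^\star+\epsilon$. If $L$ is $\beta$-smooth, $\lceil\beta/\epsilon\rceil$ entries suffice.

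### 1.2. Outline

Section 2 states the lower bound and an upper bound with the same exponent. Section 3 applies them to particular families of losses. Section 4 shows that the upper bound on $\log K_1$ is sharp up to a constant. Section 5 discusses earlier work and Section 6 lists open questions. The proofs are in Appendix A, and three standard tools are collected in Appendix B.

## 2. Main Results

### 2.1. A lower bound for arbitrary weights

Our main theorem gives a distribution with exponentially many features, none of which can be discarded.

**THEOREM 2.1.** *There are absolute constants $C,\epsilon_0>0$ such that for every $\epsilon\in(0,\epsilon_0]$ there exist an integer*
$$n\ \ge\ \epsilon^{-\frac12+\frac{C}{\log\log(1/\epsilon)}},$$
*a finitely supported distribution with $d=2^n$ features, and losses $L_s(a,y)=\varphi_s(ya)$, $s\in[d]$, with the following properties for every $s$.*

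1. *$L_s$ belongs to $\mathcal L$ and is 2-smooth. The function $\varphi_s$ is non-increasing, and $\sup_a|\varphi_s(a)-\varphi(a)|\le n^{-2}$.*
2. *$\Pr[y=1\mid\mathbf x]$ is a non-decreasing function of $x_s$ alone. The predictor $\mathbf x\mapsto x_s$ minimizes the expected loss $L_s$ among all functions of $\mathbf x$.*
3. *Every $\mathbf w\in\mathbb R^d$ with $R_{L_s}(\mathbf w)\le R_{L_s}^\star+\epsilon$ satisfies $\|\mathbf w-\mathbf e^s\|_2\le1/2$.*

By part 3, the only $\epsilon$-universal support is $[d]$. Replacing the features by linear combinations of them does not help. Indeed, suppose a subspace $V\subseteq\mathbb R^d$ contains an $\epsilon$-optimal predictor for each $L_s$, and let $\Pi$ be the orthogonal projection onto $V$. Then
$$\dim V=\sum_s\|\Pi\mathbf e^s\|_2^2\ \ge\ \tfrac34\,d. \tag{2.1}$$
This holds although, by part 2, any one feature carries all the available information about the label.

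The proof starts by writing a codeword of length $D\approx\epsilon^{-1/2}$ into the derivative of each loss and assigning one feature to each codeword. On its own this only rules out small weights. The features so defined span a space of dimension at most $D+1$, so $D+1$ of them reproduce all the others exactly.

We therefore add examples on which every single feature has zero loss, but which penalize combinations that put negative total weight on certain sets of features. We cannot check each weight separately, since each check would have exponentially small probability. The next lemma provides a distribution over sets that suffices.

**LEMMA 2.2.** *Let $m,r\ge1$ be integers, and put $n=m^r$, $D=(6m)^r$ and $T=\mathbb F_2^n$. There are a map $\mathsf C:T\to\mathbb F_2^D$ and a distribution $\mathcal G$ over $\{0,1\}^T$ such that for all $s\in T$ and all $\mathbf w\in\mathbb R^T$,*
$$\sum_{t\ne s}w_t\ \le\ 8^r\Big(\sum_{t}w_t\operatorname{dist}(\mathsf C(s),\mathsf C(t))+r\,2^{m^2+1}\,\mathbb E_{\mathbf g\sim\mathcal G}\big[\langle\mathbf w,\mathbf g\rangle_-\big]\Big).$$

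For non-negative $\mathbf w$ the lemma merely says that $\mathsf C$ has relative distance at least $8^{-r}$. Its content is that this survives for signed $\mathbf w$ of any norm. We will choose $m$ and $r$ so that $8^r=n^{o(1)}$ and $D=n^{1+o(1)}$, while the coefficient of the last term is smaller than $n$.

### 2.2. Sparsifying a net of losses

For the upper bound we group similar losses and sparsify one predictor per group. Allowing a multiplicative error requires a covering of convex functions in relative error.

**LEMMA 2.3.** *Let $\gamma,\tau\in(0,1]$. The convex 1-Lipschitz functions $\psi:[-1,1]\to[\tau,3]$ can be partitioned into $\exp\big(O(\gamma^{-1/2}\log(2/\tau))\big)$ classes so that any two functions $\psi_1,\psi_2$ in one class satisfy $\psi_1\le(1+\gamma)\psi_2$.*

For $L\in\mathcal L$ and $a\in[-1,1]$, let $\hat L(a,y)=L(a,y)-\min_{|b|\le1}L(b,y)+\tau$. The *type* of $L$ is the pair of classes containing $\hat L(\cdot,1)$ and $\hat L(\cdot,-1)$.

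> **Algorithm 1** Union of Sparse Supports
>
> PARAMETERS: $\gamma,\tau,\epsilon$
>
> 1. For each type that occurs in $\mathcal L$, pick one loss $L'$ of that type.
> 2. For each such $L'$, find $\mathbf w'$ with $\|\mathbf w'\|_1\le1$, $\|\mathbf w'\|_0\le\lceil32/\epsilon^2\rceil$ and $R_{L'}(\mathbf w')\le R_{L'}^\star+\epsilon/4$.
>
> OUTPUT: the union of the supports of these vectors

**THEOREM 2.4.** *For $0\le\alpha\le1$ and $0<\epsilon\le1$, Algorithm 1 with suitable $\gamma$ and $\tau$ gives*
$$\log K_1(\alpha,\epsilon)=O\!\left(\frac{\log(2+\alpha/\epsilon)}{\sqrt{\alpha+\epsilon}}\right).$$

Together with Theorem 2.1, this answers our question.

**COROLLARY 2.5.** *As $\epsilon\to0$, we have $K(0,\epsilon)=\exp(\epsilon^{-1/2+o(1)})$. The same holds if supports are replaced by arbitrary subspaces and cardinality by dimension.*

For each fixed $\alpha>0$, Theorem 2.4 gives a support of polynomial size $(1/\epsilon)^{O(1/\sqrt\alpha)}$. Accepting a fixed percentage of additional risk thus removes the exponential dependence on $1/\epsilon$.

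### 2.3. Nonlinear refitting

The exponential cost is caused by linearity of the predictor. The following proposition is the omniprediction argument of Gopalan, Kalai, Reingold, Sharan and Wieder [7], restated for supports. We include it for comparison and do not claim it as new.

**PROPOSITION 2.6.** *Every distribution admits a set $F$ with $|F|\le1/\epsilon^2$ such that for each $L\in\mathcal L$, some function $f$ of $\mathbf x_F=(x_j)_{j\in F}$ satisfies $\mathbb E[L(f(\mathbf x_F),y)]\le R_L^\star+\epsilon$.*

| Loss known when $F$ is chosen | Predictor on $F$ | Target risk | Number of features |
|---|---|---|---|
| yes | linear | $R_L^\star+\epsilon$ | $\Theta(\epsilon^{-2})$, by [17] |
| no | any function | $R_L^\star+\epsilon$ | at most $\epsilon^{-2}$, after [7] |
| no | linear, any weights | $R_L^\star+\epsilon$ | $\exp(\epsilon^{-1/2+o(1)})$ |
| no | linear, unit $\ell_1$ ball | $R_L^\star+\epsilon$ | $\exp(\Theta(\epsilon^{-1/2}))$ |
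| no | linear, unit $\ell_1$ ball | $(1+\alpha)R_L^\star+\epsilon$, small $\alpha\ge2\epsilon$ | $(\alpha/\epsilon)^{\Theta(1/\sqrt\alpha)}$ |

TABLE 2.1. *Worst-case numbers of features. The lower bounds in the last two rows are from Section 4.*

## 3. Examples

**Perturbations of one loss.** Consider the losses in $\mathcal L$ within uniform distance $\delta$ of $\varphi(ya)$. Since $\varphi$ is 1-smooth, $\lceil2/\epsilon\rceil$ features give excess risk $\epsilon/2$ for $\varphi$. If $\delta\le\epsilon/4$, the same predictor has excess risk at most $\epsilon$ for the whole family. By Theorem 2.1, already for some $\delta=\epsilon^{1-o(1)}$ the family requires $\exp(\epsilon^{-1/2+o(1)})$ features. Almost no uncertainty about the loss can be tolerated beyond the trivial amount.

**Hinge losses with unknown margin.** For the family $(\theta-ya)_+$ with $\theta\in[0,1/2]$, a grid on $\theta$ gives a common support of size $O(\epsilon^{-3})$. The losses constructed for Theorem 2.1 satisfy $\varphi_s(a)=\int_0^{1/2}(\theta-a)_+\,\varphi_s''(\theta)\,d\theta$, so each $2\varphi_s$ is an average of members of this family. Closing a one-parameter family under averaging can therefore raise the number of features from polynomial to exponential.

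**Finite lists of losses.** For $N$ given losses, treating each separately uses $O(N/\epsilon^2)$ features. Taking $N$ of the losses in Theorem 2.1 shows that $N$ features can be necessary, for every $N$ up to $\exp(\epsilon^{-1/2+o(1)})$.

**Single-index models.** Suppose $y$ depends on $\mathbf x$ only through $z=\langle\mathbf u,\mathbf x\rangle$, and $\mathbb E[\mathbf x\mid z]$ is a linear function of $z$. By Jensen's inequality, multiples of $\mathbf u$ then do as well as any linear predictor under every convex loss. This is the observation of Li and Duan [14]. The distribution of Theorem 2.1 satisfies the first assumption with $\mathbf u=\mathbf e^s$. By (2.1), dropping the second can raise the required dimension from one to $\exp(\epsilon^{-1/2+o(1)})$.

## 4. Tightness

When the weights keep the norm bound, Theorem 2.4 is sharp in both parameters.

**THEOREM 4.1.** *For all sufficiently small $\alpha\ge0$ and $\epsilon>0$,*
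$$\log K_1(\alpha,\epsilon)=\Omega\!\left(\frac{\log(2+\alpha/\epsilon)}{\sqrt{\alpha+\epsilon}}\right).$$

The square root cannot be improved for arbitrary weights either. The losses of Theorem 2.1 have $R_{L_s}^\star\le\varphi_s(0)\le1$. Applying that theorem with accuracy $\alpha+\epsilon$ gives $\log K(\alpha,\epsilon)\ge(\alpha+\epsilon)^{-1/2+o(1)}$.

## 5. Related Work

### 5.1. Sparsity for a single loss

Our setting is that of [17]. Their fully corrective algorithm competes with all reference vectors at once, which suggests asking for a similar uniformity over losses. Their $\Omega(\epsilon^{-2})$ bound for the absolute loss is the best lower bound on $K(0,\epsilon)$ that we know of in earlier work.

### 5.2. Omniprediction

Learning before the loss is known is the subject of omniprediction [7], where one forecast is post-processed nonlinearly for each loss. An example in [7] already shows that the best linear direction can vary with the loss. Hu, Tian and Yang [12] omnipredict single-index models from $O(\epsilon^{-2})$ linear scores passed through nonlinear links, and show that a single linear forecast can fail. Bateni et al. [1] study how few linear scores a forecast can depend on when a link is applied to them. Hu et al. [11] construct short representations for a class of tasks with unrestricted readouts, and remark that these need not yield low-dimensional representations with linear readouts. Inequality (2.1) shows that the gap between the two kinds of readout is exponential, even when the tasks differ only in their loss.

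Lower bounds on the dimension of linear representations are also known for large families of target functions; see Kamath, Montasser and Srebro [13]. In our problem the joint distribution of features and label is fixed.

### 5.3. Covering numbers and lists of solutions

The exponent $1/2$ in our upper bound comes from Bronshtein's entropy bound for convex functions [2]. Perturbing a quadratic according to a codeword is the standard way to prove that bound tight [9], and we borrow this idea. Approximate Pareto sets [15, 3] and portfolios [10] are short lists of solutions that serve a family of objectives, and Algorithm 1 is a construction of this kind. Lower bounds on the length of a list do not bound the dimension of its linear span, which is what Theorem 2.1 requires.

### 5.4. Local certificates for codes

The map in Lemma 2.2 is an iterated product code [4]. Replacing a distribution over codewords by an object that is only locally non-negative is familiar from linear programming decoding [6]. Our proof can also be read as a short randomized protocol that computes a non-negative matrix in expectation, in the spirit of [5] but with shared randomness.

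## 6. Discussion and future work

Choosing the features before the loss raises the sparsity needed for linear prediction from $\Theta(\epsilon^{-2})$ to $\exp(\epsilon^{-1/2+o(1)})$. Either a nonlinear predictor or a fixed multiplicative error brings it back to a polynomial.

The $o(1)$ term in Theorem 2.1 decays slowly, and we do not know whether it is needed. Theorem 4.1 removes it for weights in the unit ball. For arbitrary weights it would suffice to prove Lemma 2.2 with $D=O(n)$, a constant in place of $8^r$, and a coefficient $O(n)$ on the last term. Our construction also uses the flat part of the smoothed hinge, so the exponent for strongly convex losses remains open.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

We use Lemma 2.2, which is proved in Section A.2.

**Parameters.** Let $\lambda=\log_2(1/\sqrt\epsilon)$ and $m=\lfloor\sqrt{\lambda/2}\rfloor$. Let $r$ be the largest integer with $(48m)^r\le2^{\lambda-15}$. For small $\epsilon$ we have $r\ge1$ and $r=O(\lambda/\log\lambda)$. Take $n,D,T,\mathsf C,\mathcal G$ from Lemma 2.2, and index features and losses by $T$. By maximality of $r$,
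$$n=\frac{(48m)^r}{48^r}>\frac{2^{\lambda-15}}{48^{r+1}m}=2^{\lambda-O(\lambda/\log\lambda)},$$
which is the claimed bound on $n$. Put
$$M=8^r\big(96D+20r\,2^{m^2}\big).$$
We have $90\cdot96\cdot8^rD\le2^{14}(48m)^r\le2^{\lambda-1}$. For small $\epsilon$ we also have $90\cdot20r\,8^r2^{m^2}\le2^{\lambda/2+O(\lambda/\log\lambda)}\le2^{\lambda-1}$. Hence
$$90M\sqrt\epsilon\le1. \tag{A.1}$$

**The losses.** For $s\in T$ and $i\in[D]$ set $c_{2i-1}(s)=(-1)^{\mathsf C(s)_i}$ and $c_{2i}(s)=-c_{2i-1}(s)$. Set also $c_0(s)=c_{2D+1}(s)=0$. Let
$$h=\frac1{16(2D+1)},\qquad a_j=\frac18+4jh\quad(0\le j\le2D+1),$$
so that $a_0=1/8$ and $a_{2D+1}=3/8$. Let $\zeta_s$ interpolate the values $\zeta_s(a_j)=hc_j(s)$ linearly and vanish outside $[1/8,3/8]$. The map $\theta_s(a)=a+\zeta_s(a)$ is an increasing bijection of $\mathbb R$ with slopes in $[1/2,3/2]$, and it maps $[1/8,3/8]$ onto itself. Define $\varphi_s$ by
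$$\varphi_s(1/2)=0,\qquad \varphi_s'(\theta_s(a))=\varphi'(a)\quad\text{for all }a.$$
This function is convex, non-negative, non-increasing, $\frac12$-Lipschitz and 2-smooth. It vanishes on $[1/2,\infty)$ and has slope $-1/2$ on $(-\infty,0]$. On $[0,1/2]$ it satisfies $\varphi_s''\ge2/3$ except at finitely many points.

We next compare it with $\varphi$. Change variables and integrate by parts, using $\varphi''=1$ on the support of $\zeta_s$:
$$\varphi_s(\theta_s(a))=-\int_a^{1/2}\varphi'(u)\big(1+\zeta_s'(u)\big)\,du=\varphi(a)+\varphi'(a)\zeta_s(a)+\int_a^{1/2}\zeta_s .$$
By convexity and 2-smoothness, $\varphi_s(a)-\varphi_s(\theta_s(a))+\varphi'(a)\zeta_s(a)$ lies in $[0,h^2]$. Therefore
$$|\varphi_s(a)-\varphi(a)|\le h^2+\Big|\int_a^{1/2}\zeta_s\Big|.$$
Let $A_j$ be the area to the right of $a$ under the tent of height one on $[a_{j-1},a_{j+1}]$. Then $0\le A_1\le\dots\le A_{2D}\le4h$, and
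$$\Big|\int_a^{1/2}\zeta_s\Big|=h\Big|\sum_{j=1}^{2D}c_j(s)A_j\Big|\le h\sum_{i=1}^D(A_{2i}-A_{2i-1})\le4h^2.$$
Since $5h^2\le D^{-2}\le n^{-2}$, part 1 follows.

**The data distribution.** We mix four components with equal probabilities.

- In component I, let $j=0$. In component II, draw $j$ uniformly from $[2D]$. In both, set $x_t=\theta_t(a_j)=a_j+hc_j(t)$ for all $t\in T$, and let $y=1$ with probability $1/(2-2a_j)$.
- In component III, draw $\mathbf g\sim\mathcal G$. In component IV, draw $\mathbf g$ uniformly from $\{0,1\}^T$. In both, set $x_t=(1+g_t)/2$ and $y=1$.

Fix $s$. In I and II the value $x_s$ lies in $[1/8,3/8]$ and increases strictly with $j$. In III and IV it is at least $1/2$. So $\Pr[y=1\mid\mathbf x]$ is a non-decreasing function of $x_s$.

Let $Q(v)=\mathbb E[\varphi_s(yv)\mid\mathbf x]$, and let $H(u)=\int_0^u\min\{z,1/8\}\,dz$ for $u\ge0$. In I and II,
$$Q(v)=\frac{\varphi_s(v)+(1-2a_j)\varphi_s(-v)}{2-2a_j}.$$
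Since $\varphi_s'(x_s)=a_j-\frac12$ and $\varphi_s'(-x_s)=-\frac12$, we get $Q'(x_s)=0$. Moreover $Q$ is convex, and $Q''\ge1/3$ almost everywhere on $[x_s-\frac18,x_s+\frac18]\subseteq[0,\frac12]$. In III and IV we have $Q=\varphi_s$ and $Q(x_s)=0$. Consequently
$$Q(v)-Q(x_s)\ \ge\ \begin{cases}\frac13H(|v-x_s|)&\text{in I and II},\\[2pt] \frac13H\big((\frac12-v)_+\big)&\text{in III and IV}.\end{cases} \tag{A.2}$$
This proves part 2. In particular, $R_{L_s}^\star=R_{L_s}(\mathbf e^s)$.

**Nearly optimal predictors.** Suppose $R_{L_s}(\mathbf w)\le R_{L_s}^\star+\epsilon$. Put
$$v=\langle\mathbf w,\mathbf x\rangle,\qquad \sigma=\sum_tw_t,\qquad \Delta=\sum_{t\ne s}w_t,\qquad \eta=5\sqrt\epsilon .$$
By (A.1), $\eta\le1/8$, so $H(\eta)=12.5\,\epsilon$. Conditioned on any one component, the $H$-term in (A.2) has expectation at most $12\epsilon$. Since $H$ is convex and increasing, Jensen's inequality gives
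$$\mathbb E|v-x_s|\le\eta\ \text{ in each of I, II},\qquad \mathbb E\big(\tfrac12-v\big)_+\le\eta\ \text{ in each of III, IV}.$$

In component I all features equal $1/8$. Hence
$$|\sigma-1|\le8\eta. \tag{A.3}$$

In component II,
$$v-x_s=(\sigma-1)x_s+h\sum_tw_t\big(c_j(t)-c_j(s)\big).$$
Multiply by $-c_j(s)$ and average over $j$. The average of $1-c_j(s)c_j(t)$ is $2\operatorname{dist}(\mathsf C(s),\mathsf C(t))$, and $|(\sigma-1)x_s|\le3\eta$. We obtain
$$\sum_tw_t\operatorname{dist}(\mathsf C(s),\mathsf C(t))\le\frac{2\eta}{h}\le96D\eta. \tag{A.4}$$

In components III and IV we have $2v=\sigma+\langle\mathbf w,\mathbf g\rangle$, so $\langle\mathbf w,\mathbf g\rangle_-\le2(\frac12-v)_++|\sigma-1|$. Thus in each of them
$$\mathbb E\big[\langle\mathbf w,\mathbf g\rangle_-\big]\le10\eta. \tag{A.5}$$
Lemma 2.2, with (A.4) and with (A.5) for component III, now gives $\Delta\le M\eta$.

Finally consider component IV. Let $Z=\sum_{t\ne s}w_t(2g_t-1)$, which is symmetric and independent of $g_s$. The event $g_s=0$ has probability $1/2$, and on it $2\langle\mathbf w,\mathbf g\rangle=\Delta+Z$. So (A.5) gives $\mathbb E(\Delta+Z)_-\le40\eta$. Jensen's inequality yields $\Delta\ge-40\eta$, and since $M\ge40$ we get $|\Delta|\le M\eta$. It follows that
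$$\mathbb E|Z|=2\,\mathbb E Z_-\le2(40\eta+|\Delta|)\le4M\eta.$$
By Lemma B.2, $\big(\sum_{t\ne s}w_t^2\big)^{1/2}\le7M\eta$. By (A.3), $|w_s-1|\le|\sigma-1|+|\Delta|\le2M\eta$. Using (A.1), we conclude that
$$\|\mathbf w-\mathbf e^s\|_2\le9M\eta=45M\sqrt\epsilon\le\tfrac12 .$$
This proves part 3. □

### A.2. Proof of Lemma 2.2

Words and matrices below are over $\mathbb F_2$, while weights and probabilities are real.

**The code.** Let $p=6m$ and take $v_1,\dots,v_p\in\mathbb F_2^m$ from Lemma B.1(a). For $t\in T$, $0\le\ell\le r$ and $I\in[p]^{r-\ell}$, we define $t[I]\in\mathbb F_2^{m^\ell}$ recursively. For the empty sequence, $t[\emptyset]=t$. If $\ell\ge1$, regard $t[I]$ as an $m^{\ell-1}\times m$ matrix and set $t[I,i]=t[I]\,v_i$. Each map $t\mapsto t[I]$ is linear. Put
$$\mathsf C(t)=\big(t[I]\big)_{I\in[p]^r},\qquad \delta_\ell(z)=\Pr_{I\in[p]^{r-\ell}}\big[z[I]\ne0\big].$$
Then $\delta_0(s+t)=\operatorname{dist}(\mathsf C(s),\mathsf C(t))$ and $\delta_r(s+t)=\mathbf 1[t\ne s]$.

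**The distribution $\mathcal G$.** Draw $\ell\in[r]$ uniformly. Then draw $I\in[p]^{r-\ell}$, $P\in\mathbb F_2^{m\times m^{\ell-1}}$ and $A\in\mathbb F_2^{m\times m}$ uniformly and independently. Output $\mathbf g=\mathbf g^{I,P,A}$, where
$$g_t=\mathbf 1\big[P\,t[I]=A\big].$$
Write $\nu_\ell=\mathbb E[\langle\mathbf w,\mathbf g\rangle_-\mid\ell]$, so that $\sum_\ell\nu_\ell=r\,\mathbb E[\langle\mathbf w,\mathbf g\rangle_-]$.

**An identity for one level.** For $A\in\mathbb F_2^{m\times m}$ define
$$\kappa(A)=\Pr_{u,i}\big[u^\top Av_i=1\big]-\tfrac18\,\mathbf 1[\operatorname{tr}A=1],$$
where $u$ is uniform over the non-zero vectors of $\mathbb F_2^m$ and $i$ is uniform in $[p]$.

We claim that $0\le\kappa\le1$. Clearly $\kappa\le1$ and $\kappa(0)=0$. If $A\ne0$, it has a non-zero row, so $Av_i\ne0$ for at least a quarter of the indices $i$. For each such $i$, we have $u^\top Av_i=1$ with probability at least $1/2$. The first term of $\kappa(A)$ is therefore at least $1/8$, which proves the claim.

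Fix $\ell\ge1$ and $z\in T$. For fixed $I$, $i$ and $u\ne0$, the map $P\mapsto u^\top P\,z[I]\,v_i$ is a linear functional, and it is non-zero exactly when $z[I,i]\ne0$. Likewise, $P\mapsto\operatorname{tr}(P\,z[I])$ is a non-zero functional exactly when $z[I]\ne0$. A non-zero functional equals 1 with probability exactly $1/2$. Hence
$$\mathbb E_{I,P}\,\kappa\big(P\,z[I]\big)=\tfrac12\Big(\delta_{\ell-1}(z)-\tfrac18\,\delta_\ell(z)\Big). \tag{A.6}$$

**Summing against $\mathbf w$.** Because (A.6) is an equality, it may be multiplied by weights of either sign. Let $\Delta_\ell=\sum_tw_t\,\delta_\ell(s+t)$. Apply (A.6) with $z=s+t$, multiply by $w_t$, and sum over $t$, grouping the terms by the value $A$ of $P\,t[I]$:
$$\tfrac12\Big(\Delta_{\ell-1}-\tfrac18\Delta_\ell\Big)=\mathbb E_{I,P}\sum_A\kappa\big(P\,s[I]+A\big)\,\big\langle\mathbf w,\mathbf g^{I,P,A}\big\rangle\ \ge\ -2^{m^2}\nu_\ell .$$
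The inequality holds because $0\le\kappa\le1$ and there are $2^{m^2}$ matrices $A$. Rearranging gives $\Delta_\ell\le8\big(\Delta_{\ell-1}+2^{m^2+1}\nu_\ell\big)$. Iterating and using $\nu_\ell\ge0$, we get
$$\Delta_r\le8^r\Big(\Delta_0+2^{m^2+1}\sum_{\ell=1}^r\nu_\ell\Big),$$
which is the statement of the lemma. □

### A.3. Proof of Lemma 2.3

We cut $[-1,1]$ into a few intervals on which $\psi$ varies by a bounded factor, and apply Lemma B.3 to each.

Let $q=\psi'/\psi$, defined at the points of $(-1,1)$ where $\psi$ is differentiable. Then $|q|\le1/\tau$. Since $\psi$ is monotone on each side of a minimizer, $\int|q|\le2\log(3/\tau)$. Call a closed dyadic subinterval $J$ of $[-1,1]$, of length $\ell$, *steep* if $|q(a)|>1/(2\ell)$ for some $a\in J$. This forces $\ell>\tau/2$, so only $O(\log(2/\tau))$ lengths occur.

Suppose $q(a)>1/(2\ell)$, and let $0<z\le\ell$ be such that $q(a+z)$ is defined. Convexity gives $\psi(a+z)\le\psi(a)+z\psi'(a+z)$ and $\psi'(a+z)\ge\psi'(a)>0$. Therefore
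$$0<\frac1{q(a+z)}\le\frac1{q(a)}+z<3\ell .$$
The case $q(a)<-1/(2\ell)$ is symmetric.

Let $E_\ell=\{|q|>1/(3\ell)\}$. If $J$ is steep and does not touch $\pm1$, then $E_\ell$ has measure at least $\ell$ inside the union of $J$ and its two neighbors. So there are at most $2+3|E_\ell|/\ell$ steep intervals of length $\ell$. Summing a geometric series at each point gives $\sum_\ell|E_\ell|/\ell\le6\int|q|$. The total number of steep intervals is thus at most some $N=\Theta(\log(2/\tau))$ that does not depend on $\psi$.

Starting from $[-1,1]$, bisect intervals as long as they are steep. This gives one of $e^{O(N)}$ binary trees, with at most $N+1$ leaves. On a leaf $J$ we have $|q|\le1/(2|J|)$, so
$$\max_J\psi\le\sqrt e\,\min_J\psi,\qquad |J|\,|\psi'|\le\min_J\psi .$$
Let $k_J=\lfloor\log_2\min_J\psi\rfloor$. There are $O(N)$ possible values for the first leaf. Adjacent leaves share an endpoint, so their values differ by at most one. Hence there are $e^{O(N)}$ possible sequences $(k_J)$.

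After rescaling $J$ to $[0,1]$, the function $2^{-k_J}\psi$ is convex and 2-Lipschitz with values in $[1,4]$. Classify $\psi$ by its tree, its sequence $(k_J)$, and the class from Lemma B.3 of each rescaled piece. There are $\exp(O(N/\sqrt\gamma))$ outcomes. If $\psi_1$ and $\psi_2$ have the same outcome, then $|\psi_1-\psi_2|\le\gamma2^{k_J}\le\gamma\psi_2$ on every leaf $J$. □

### A.4. Proof of Theorem 2.4

The vectors in step 2 of Algorithm 1 exist by the result of [17] quoted in Section 1.1. On the unit $\ell_1$ ball, let $\hat R_L$ be the risk under $\hat L$, and let $\hat R_L^\star$ be its minimum. Then $\hat R_L-R_L$ is constant, and $\hat R_L^\star\le\min\{3,R_L^\star+\tau\}$.

Given $L$, let $L'$ be the representative of its type, and let $\mathbf w'$ be the vector found for $L'$. Two applications of Lemma 2.3 give
$$\hat R_L(\mathbf w')\le(1+\gamma)\big(\hat R_{L'}^\star+\epsilon/4\big)\le(1+\gamma)^2\hat R_L^\star+\epsilon/2 .$$
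Consequently
$$R_L(\mathbf w')-R_L^\star\le3\gamma\min\{3,R_L^\star+\tau\}+\epsilon/2 .$$
If $\alpha\ge\epsilon$, take $\gamma=\alpha/3$ and $\tau=\epsilon/(2\alpha)$. Otherwise take $\gamma=\epsilon/18$ and $\tau=1$. In both cases the right-hand side is at most $\alpha R_L^\star+\epsilon$, and the output $F$ satisfies
$$\log|F|\le O\!\left(\frac{\log(2+\alpha/\epsilon)}{\sqrt{\alpha+\epsilon}}\right)+\log\lceil32/\epsilon^2\rceil .$$
The last term is absorbed in the first, since $\log\frac1\epsilon=\log(1+\frac\alpha\epsilon)+\log\frac1{\alpha+\epsilon}$. □

### A.5. Proof of Proposition 2.6

Let $\mu_F=\mathbb E[y\mid\mathbf x_F]$. Start from $F=\emptyset$, and add a feature $j$ whenever $\mathbb E|\operatorname{Cov}(x_j,y\mid\mathbf x_F)|>\epsilon$. This covariance equals $\mathbb E[x_j(\mu_{F\cup\{j\}}-\mu_F)\mid\mathbf x_F]$. Each addition therefore increases $\mathbb E[\mu_F^2]$ by $\mathbb E(\mu_{F\cup\{j\}}-\mu_F)^2>\epsilon^2$, and the process stops with $|F|\le1/\epsilon^2$.

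Let $\mathbf w^\star$ attain $R_L^\star$. Put $v=\langle\mathbf w^\star,\mathbf x\rangle$, $f=\mathbb E[v\mid\mathbf x_F]$ and $\tilde v=\mathbb E[v\mid\mathbf x_F,y]$. Since $y\in\{\pm1\}$, we have $\mathbb E|\tilde v-f|=\mathbb E|\operatorname{Cov}(v,y\mid\mathbf x_F)|$, which is at most $\epsilon\|\mathbf w^\star\|_1\le\epsilon$. By the Lipschitz property and Jensen's inequality,
$$\mathbb E[L(f,y)]\le\mathbb E[L(\tilde v,y)]+\epsilon\le R_L^\star+\epsilon .\qquad\square$$

### A.6. Proof of Theorem 4.1

Let $\gamma=\sqrt{4\alpha+64\epsilon}$ and assume $\gamma\le1/10$. Put $b_j=\frac12e^{-3\gamma j}$. Let $D$ be the largest integer with $\gamma^2b_{2D}^2>4\epsilon$, that is, with $e^{12\gamma D}<4+\alpha/(4\epsilon)$. Then $D\ge1$ and
$$D=\Omega\!\left(\frac{\log(2+\alpha/\epsilon)}{\sqrt{\alpha+\epsilon}}\right).$$
Append to each vector of Lemma B.1(b) its negation. This gives a set $S\subseteq\{\pm1\}^{2D}$ of at least $e^{D/8}>1$ vectors. Each has coordinate sum zero, and any two are at relative distance at least $1/4$. We index the features by $S$ and show that none can be omitted.

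**The distribution and the losses.** Let $\omega\ge b_{2D}^2$ be the harmonic mean of $b_1^2,\dots,b_{2D}^2$. Draw $j\in[2D]$ with probability $\omega/(2Db_j^2)$. Set $y=1$ and $x_u=1-b_j(1+\gamma u_j)$ for $u\in S$.

Define $\psi_u$ by $\psi_u(1)=0$ and by letting $\psi_u'$ interpolate linearly between the points
$$\big(1-b_j(1+\gamma u_j),\ -b_j(1-\gamma u_j)\big),\quad j\in[2D],\qquad\text{and}\qquad(1,0),$$
with $\psi_u'$ constant outside their range. Both coordinates increase with $j$, because $(1+\gamma)/(1-\gamma)<e^{3\gamma}$. Hence the loss $\psi_u(ya)$ belongs to $\mathcal L$. Let $R$ be its risk. By convexity, $\psi_u(x_u)\le(1-x_u)|\psi_u'(x_u)|\le b_j^2$, so $R(\mathbf e^u)\le\omega$.

**Omitting the feature $u$.** For $u'\in S$ with $u'\ne u$, the zero coordinate sums give
$$\langle\nabla R(\mathbf e^u),\mathbf e^{u'}-\mathbf e^u\rangle=\frac{\gamma\omega}{2D}\sum_j(1-\gamma u_j)(u_j'-u_j)=\frac{\gamma^2\omega}{2D}\sum_j(1-u_ju_j')\ge\frac{\gamma^2\omega}2 .$$
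The features are positive and $\psi_u'\le0$, so all entries of $\nabla R(\mathbf e^u)$ are non-positive. The same bound therefore holds with $-\mathbf e^{u'}$ in place of $\mathbf e^{u'}$.

Every $\mathbf w$ with $\|\mathbf w\|_1\le1$ and $w_u=0$ is a convex combination of the vectors $\pm\mathbf e^{u'}$, $u'\ne u$. By convexity of $R$,
$$R(\mathbf w)\ge R(\mathbf e^u)+\frac{\gamma^2\omega}2>(1+\alpha)R(\mathbf e^u)+\epsilon,$$
where we used $\gamma^2\omega/4\ge\alpha\omega$ and $\gamma^2\omega/4>\epsilon$. Thus every feature is needed, and $K_1(\alpha,\epsilon)\ge e^{D/8}$. □

## Appendix B. Technical Lemmas

**LEMMA B.1** (Gilbert–Varshamov).

*(a) For each $m\ge1$ there are $v_1,\dots,v_{6m}\in\mathbb F_2^m$ such that every non-zero $z\in\mathbb F_2^m$ has $z^\top v_i=1$ for at least a quarter of the indices $i$.*

*(b) For each $D\ge1$ there are at least $e^{D/8}$ vectors in $\{\pm1\}^D$ with pairwise relative distance at least $1/4$.*

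*Proof.* By Hoeffding's inequality, $N$ fair coins show at most $N/4$ heads with probability at most $e^{-N/8}$. For (a), independent uniform vectors fail with probability at most $2^me^{-3m/4}<1$. For (b), choose vectors greedily. Each choice excludes at most a fraction $e^{-D/8}$ of the cube. □

**LEMMA B.2** (Khintchine). *If $Z=\sum_tw_t\xi_t$ with independent uniform signs $\xi_t$, then $\|\mathbf w\|_2\le\sqrt3\,\mathbb E|Z|$.*

*Proof.* We have $\mathbb EZ^2=\|\mathbf w\|_2^2$ and $\mathbb EZ^4\le3\|\mathbf w\|_2^4$. Substitute these into Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. □

**LEMMA B.3** (Bronshtein [2, Theorem 6]; see also [9, Theorem 3.2]). *For $\gamma\in(0,1]$, the convex 2-Lipschitz functions from $[0,1]$ to $[0,4]$ can be partitioned into $\exp(O(\gamma^{-1/2}))$ classes, each of diameter at most $\gamma$ in the supremum norm.*
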